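\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\def\qed{\hfill\mbox{\rule{0.5em}{0.5em}}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of the Large Deviation Principle for Rare Events of Semimartingale Reflecting Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a semimartingale reflecting Brownian motion in an orthant with nondegenerate covariance, a Lipschitz Skorokhod map, and fluid paths that tend to the origin. Leder, Liu and Wang identified, through a variational problem, the logarithmic asymptotics of the probability that its $\ell^1$ norm reaches $n$ before a fixed level $\epsilon>0$. We give a short proof of their theorem for starting points whose norm is $o(n)$ and exceeds $\epsilon$ by at least $e^{-o(n)}$. It needs no Lyapunov function, no It\^o formula and no sample path large deviation principle. The main observation is that a chi-square bound is already sharp on time intervals of length $o(n^2)$, so that a very weak estimate of the exit time suffices.
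\end{abstract}

\tableofcontents

\section{Introduction}

Queue lengths cannot be negative, and the diffusions that approximate networks of queues therefore live in an orthant. The basic example is the semimartingale reflecting Brownian motion (SRBM), which is kept in the orthant by a push in a fixed direction on each face. If the network is stable, it is natural to ask how likely its total content is to become very large before it nearly empties.

SRBMs were constructed by Harrison and Reiman \cite{HR} as images of Brownian motion under a deterministic map, the Skorokhod map. Dupuis and Ishii \cite{DI} gave general conditions for this map to be Lipschitz. Dupuis and Williams \cite{DW} built a smooth Lyapunov function to show that an SRBM is positive recurrent if all its fluid paths tend to the origin. Large deviations of stationary distributions were studied by Majewski \cite{Maj}, and the associated variational problem was solved in two dimensions by Avram, Dai and Hasenbein \cite{ADH}.

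Leder, Liu and Wang \cite[Theorem 3.1]{LLW} showed that, for a Lipschitz Skorokhod map and stable fluid paths, this variational problem gives the decay rate of the probability of reaching level $n$ before level $\epsilon$. Their proof first bounds an exponential moment of the exit time, using the Lyapunov function of \cite{DW}, It\^o's formula and estimates from \cite{BL}. It then applies Schilder's theorem and the contraction principle on an interval of length $O(n)$. The lower bound needs in addition a comparison with a one-dimensional reflected process. (Our numbering and descriptions of proofs refer to the 2019 preprint, in which the starting point is fixed. The abstract of the journal version allows starting points of order $o(n)$.)

In this paper we prove the theorem under the same assumptions without these tools. By scaling, the Lipschitz constant of the Skorokhod map does not depend on the time horizon. Consequently, replacing the noise by a polygon gives the sharp upper bound on any interval of length $o(n^2)$. It remains to show that the process is very unlikely to stay between the two levels for a time of order $n^2$, and ergodicity of the Brownian increments is enough for this. The lower bound takes one change of measure. Both the exit time estimate and the lower bound come from the fact that Brownian motion stays forever within a linearly growing envelope with positive probability.

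Several ingredients are borrowed. Polygonal approximation and the Cameron--Martin bound for symmetric sets appear in classical proofs of Schilder's theorem; see \cite{FW,DZ}. Repeated halving of a fluid path, and Lipschitz comparison of the diffusion with that path, are used by Atar, Budhiraja and Dupuis \cite[Lemmas 3.1 and 4.1]{ABD}. Our ``calm times'' are in the spirit of Borovkov's renovating events \cite{Bor}. As in \cite{LLW}, we truncate time in the upper bound and pass through a small intermediate level in the lower bound.

Section \ref{sec:PF} sets up the problem, and Section \ref{sec:LDP} states the theorem and the two estimates behind it. Section \ref{sec:VP}, which is independent of the theorem, concerns the subsolution constructed in \cite{LLW} for $\mathcal M$-matrices and negative drift, which can also be verified directly. A discussion follows in Section \ref{sec:D}, and the proofs are in Section \ref{sec:P}.

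We write $|x|=\sum_i|x_i|$ for the $\ell^1$ norm, which is linear on $\RR^d_+$, and $\|f\|_t=\sup_{0\le s\le t}|f(s)|$. For a positive definite matrix $D$, let $|u|_D^2=\langle u,Du\rangle$. Inequalities between vectors are coordinatewise. The identity map of $[0,\infty)$ is $\iota$, and $\mathcal{AC}_x$ is the set of locally absolutely continuous paths $\psi:[0,\infty)\to\RR^d$ with $\psi(0)=x$.

\section{Problem formulation}\label{sec:PF}

Fix a drift $\theta\in\RR^d$, a $d\times d$ reflection matrix $R$, and a positive definite covariance matrix $\Sigma$. Put $D=\Sigma^{-1}$.

\begin{definition}[Skorokhod problem]
Let $\psi:[0,\infty)\to\RR^d$ be continuous with $\psi(0)\ge0$. Continuous paths $(\phi,\eta)$ solve the Skorokhod problem for $\psi$ if $\phi=\psi+R\eta\ge0$ and each $\eta_i$ is nondecreasing, with $\eta_i(0)=0$ and $\int_0^\infty\phi_i\,d\eta_i=0$.
\end{definition}

The following two assumptions are those of \cite{LLW}.

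\begin{assumption}\label{a:lip}
Every such $\psi$ admits a solution, and $\phi=\Gamma(\psi)$ is unique. For each $t>0$, the map $\Gamma$ is Lipschitz with respect to $\|\cdot\|_t$.
\end{assumption}

\begin{assumption}\label{a:stab}
For every $x\in\RR^d_+$, the fluid path $\Gamma(x+\theta\iota)(t)$ tends to $0$ as $t\to\infty$.
\end{assumption}

A rescaled or restarted solution is again a solution. Hence, by uniqueness, $\phi=\Gamma(\psi)$ satisfies
\begin{equation}\label{eq:flow}
\phi(r\,\cdot)/r=\Gamma\big(\psi(r\,\cdot)/r\big),\qquad
\phi(s+\cdot)=\Gamma\big(\phi(s)+\psi(s+\cdot)-\psi(s)\big)
\end{equation}
for $r>0$ and $s\ge0$. By the first identity, the Lipschitz constant $K$ for $t=1$ serves for every horizon:
\begin{equation}\label{eq:lip}
\|\Gamma(\psi)-\Gamma(\psi')\|_t\le K\|\psi-\psi'\|_t,\qquad t\ge0.
\end{equation}
If $\psi\ge0$ on $[0,t]$, then $\Gamma(\psi)=\psi$ on $[0,t]$, as one sees by taking $\psi'=\psi(\cdot\wedge t)$.

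Let $X$ be a driftless Brownian motion with covariance $\Sigma$ and $X(0)=0$. The SRBM started at $x\in\RR^d_+$ is
\[
Z=\Gamma(x+\theta\iota+X),
\]
and we indicate the starting point by writing $\PP_x$ and $\EE_x$. By \eqref{eq:flow}, $Z$ inherits the strong Markov property from $X$. Fix $\epsilon\in(0,1)$ and define
\[
\sigma_n=\inf\{t\ge0:|Z(t)|\notin(\epsilon,n)\},\qquad
p_n(x/n)=\PP_x\big(\sigma_n<\infty,\ |Z(\sigma_n)|\ge n\big).
\]
Thus $p_n(z)$ is the probability that $Z(n\,\cdot)/n$, started at $z$, enters $B=\{y\in\RR^d_+:|y|\ge1\}$ before $A_n=\{y\in\RR^d_+:|y|\le\epsilon/n\}$.

\section{Large deviation principle for the rare event}\label{sec:LDP}

The cost of a path and the variational problem are given by
\[
J_T(\psi)=\frac12\int_0^T|\dot\psi(t)-\theta|_D^2\,dt,\qquad
I(y)=\inf\{J_T(\psi):T\ge0,\ \psi\in\mathcal{AC}_0,\ \Gamma(\psi)(T)=y\}.
\]
Let $V=\inf_{y\in B}I(y)$. A straight path shows that $V<\infty$. The scaling in \eqref{eq:flow} divides time, position and cost by $r$. Taking $r=|\Gamma(\psi)(t)|$ when this is nonzero, we obtain
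\begin{equation}\label{eq:cost}
V\,|\Gamma(\psi)(t)|\le J_t(\psi),\qquad \psi\in\mathcal{AC}_0,\ t\ge0.
\end{equation}

The upper bound rests on two estimates. Stability is used only in the first.

\begin{proposition}\label{p:exit}
Under Assumptions \ref{a:lip} and \ref{a:stab}, for every $\delta>0$,
\[
\lim_{n\to\infty}\frac1n\log\sup_{x\in\RR^d_+}\PP_x(\sigma_n>\delta n^2)=-\infty.
\]
\end{proposition}

\begin{proposition}\label{p:max}
Under Assumption \ref{a:lip}, for every $\lambda\in(0,1)$ there is $C_\lambda<\infty$ such that
\[
\EE_x\exp\big(\lambda V\|Z\|_{m^2}\big)\le C_\lambda^m\,e^{VK|x|},\qquad m\in\NN,\ x\in\RR^d_+.
\]
\end{proposition}

\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a:lip} and \ref{a:stab} hold. Let $x_n\in\RR^d_+$ satisfy $|x_n|=o(n)$ and $\liminf_n|x_n|>\epsilon$. Then
\[
\lim_{n\to\infty}\frac1n\log p_n(x_n/n)=-\inf_{y\in B}I(y).
\]
\end{theorem}

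Theorem 3.1 of \cite{LLW} is the case of a constant sequence $x_n$. The starting points may also approach level $\epsilon$, provided that they do so subexponentially.

\begin{corollary}\label{c:gap}
In Theorem \ref{t:main}, the condition $\liminf_n|x_n|>\epsilon$ can be replaced by $|x_n|>\epsilon$ and $\log(|x_n|-\epsilon)=o(n)$.
\end{corollary}

This last condition is necessary when $d=1$, where $p_n(x/n)=(e^{\gamma x}-e^{\gamma\epsilon})/(e^{\gamma n}-e^{\gamma\epsilon})$ with $\gamma=2|\theta|/\Sigma$.

\section{A subsolution for the variational problem}\label{sec:VP}

For $w,v\in\RR^d_+$, let $\mathcal I(w,v)$ be the infimum of $J_t(\psi)$ over $t\ge0$ and $\psi\in\mathcal{AC}_w$ with $\Gamma(\psi)(t)=v$. The splitting algorithms of \cite{LLW} require a \emph{subsolution}: a continuous function $W$ with $W\le0$ on $B$ and $W(w)-W(v)\le\mathcal I(w,v)$ for $w,v\notin\{0\}\cup B$.

For $S\subsetneq\{1,\dots,d\}$, possibly empty, let $F_S$ be the set of $x\in\RR^d_+$ whose zero coordinates are exactly those in $S$. Call $(w,v)$ an \emph{$S$-pair} if $w\ne v$, the open segment between $w$ and $v$ lies in $F_S$, and $v_j\ge w_j$ for some $j\notin S$. For such a pair, define $\mathcal I_S^*(w,v)$ like $\mathcal I(w,v)$, with the extra constraint that $\Gamma(\psi)$ lie in $F_S$ on $(0,t)$. Let $N$ be a norm on $\RR^d$ such that $N(v)\le N(w)$ whenever $0\le v\le w$. The construction of \cite[Section 4.2]{LLW} is
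\[
\mathbf r=\sup_S\ \sup_{S\text{-pairs }(w,v)}\frac{N(v-w)}{\mathcal I_S^*(w,v)},\qquad
W(v)=\frac{\inf_{y\in B}N(y)-N(v)}{\mathbf r}.
\]

\begin{theorem}\label{t:sub}
Suppose that Assumption \ref{a:lip} holds, that $R$ is invertible with nonpositive off-diagonal entries, and that $\theta<0$. Then $0<\mathbf r<\infty$ and $W$ is a subsolution.
\end{theorem}

A nonsingular $\mathcal M$-matrix satisfies Assumption \ref{a:lip} \cite{HR,DI} and the other two conditions on $R$, so this gives \cite[Theorem 4.3]{LLW}.

\section{Discussion}\label{sec:D}

A sample path large deviation principle covers a time interval of length $O(n)$. To use it as in \cite{LLW}, one needs a strong bound on the tail of $\sigma_n$ at that scale, and this is the role of the Lyapunov function. Proposition \ref{p:max} covers an interval of length $\delta^2n^2$ at the price of a factor $e^{O(\delta n)}$. We then need only that $\sup_x\PP_x(\sigma_n>cn)\to0$ for some constant $c$, with no rate of convergence. In particular, we neither use nor reprove the exponential moment bound of \cite[Proposition 3.1]{LLW}, and we do not appeal to positive recurrence.

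The argument depends on \eqref{eq:lip} throughout, and it says nothing about reflection matrices without a Lipschitz Skorokhod map. The discretization and the algorithms of \cite{LLW} are not treated here.

\section{Proofs}\label{sec:P}

\subsection{Proofs for Section \ref{sec:LDP}}

We first record two standard facts about Brownian motion.

\begin{lemma}\label{l:bm}
{\rm(i)} For every $a>0$, $\rho(a):=\PP\big(|X(t)|\le a(1+t)\text{ for all }t\ge0\big)>0$.

\noindent{\rm(ii)} If $\psi\in\mathcal{AC}_x$, $J_T(\psi)<\infty$, and $G=-G$ is a Borel set of continuous paths on $[0,T]$, then
\[
\PP(x+\theta\iota+X-\psi\in G)\ge e^{-J_T(\psi)}\,\PP(X\in G).
\]
\end{lemma}

\pf{Proof.} (i) Since $X(t)/t\to0$, the variable $M=\sup_{t\ge0}(|X(t)|-at)$ is almost surely finite. Choose $s>0$ with $\PP(M\le as)>0$. The events $\{\|X\|_s\le a\}$ and $\{|X(s+t)-X(s)|\le a(s+t)\text{ for all }t\ge0\}$ are independent and have positive probability. Together they imply the event in (i).

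(ii) Let $\xi=\int_0^T\langle D(\dot\psi-\theta),dX\rangle$. By the Cameron--Martin formula, the left side equals $e^{-J_T(\psi)}\EE[1_G(X)e^{-\xi}]$. The symmetry $X\mapsto-X$ lets us replace $e^{-\xi}$ by $\cosh\xi\ge1$. \qed

\pf{Proof of Proposition \ref{p:exit}.} Take a finite $1/(8K)$-net of $\{y\in\RR^d_+:|y|\le1\}$. By Assumption \ref{a:stab}, there is $L\in\NN$ with $|\Gamma(y+\theta\iota)(L)|\le1/8$ for all $y$ in the net. By \eqref{eq:lip} and scaling, $|\Gamma(y+\theta\iota)(Lr)|\le r/4$ whenever $|y|\le r$. Comparing $Z(s+\cdot)$ with the fluid path from $Z(s)$ gives
\begin{equation}\label{eq:step}
|Z(s)|\le r\quad\Longrightarrow\quad|Z(s+Lr)|\le r/4+K\|X(s+\cdot)-X(s)\|_{Lr}.
\end{equation}

Extend $X$ to a two-sided Brownian motion, and define $a$ by $8Ka(\epsilon^{-1}+2L)=1$. Call an integer $k$ \emph{calm} if
\[
|X(k-t)-X(k)|\le a(1+t)\qquad\text{for all }t\ge0.
\]
We claim that $\sigma_n\le k$ for every calm $k\ge2Ln$, whatever the starting point. For $\epsilon\le r\le n$, the oscillation of $X$ on $[k-2Lr,k]$ is at most $2a(1+2Lr)\le r/(4K)$. So \eqref{eq:step} gives
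\[
|Z(k-2Lr)|\le r\quad\Longrightarrow\quad|Z(k-Lr)|\le r/2.
\]
The conclusion for $r$ is the hypothesis for $r/2$. If $\sigma_n>k$, the hypothesis holds for $r=n$. Applying the implication for $r=n,n/2,n/4,\dots$ as long as $r\ge\epsilon$, we find a time in $[0,k]$ at which $|Z|<\epsilon$. This contradiction proves the claim.

Each integer is calm with probability $\rho(a)>0$. The shift $X\mapsto X(1+\cdot)-X(1)$ is ergodic, because the pieces $(X(k+t)-X(k))_{0\le t\le1}$, $k\in\mathbb Z$, are i.i.d. Hence almost surely some $k\ge0$ is calm. By stationarity,
\[
\beta_n:=\PP(\text{no calm integer in }[2Ln,3Ln])=\PP(\text{no calm integer in }[0,Ln])\longrightarrow0.
\]
The claim gives $\PP_x(\sigma_n>3Ln)\le\beta_n$ for all $x$. By the Markov property, $\PP_x(\sigma_n>\delta n^2)\le\beta_n^{\lfloor\delta n/(3L)\rfloor}$, which proves the proposition. \qed

\pf{Proof of Proposition \ref{p:max}.} Let $\hat X$ be the linear interpolation of $X$ between the times $0,m,2m,\dots$, and put
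\[
H=J_{m^2}(\theta\iota+\hat X)=\frac1{2m}\sum_{j=1}^m|X(jm)-X((j-1)m)|_D^2.
\]
Comparing $Z$ with $\Gamma(\theta\iota+\hat X)$ by \eqref{eq:lip}, and then using \eqref{eq:cost}, we get
\[
V\|Z\|_{m^2}\le H+VK|x|+VK\|X-\hat X\|_{m^2}.
\]
The variable $2H$ is chi-square with $dm$ degrees of freedom, so $\EE e^{\lambda H}=(1-\lambda)^{-dm/2}$. On $[0,m^2]$, the process $X-\hat X$ consists of $m$ identically distributed Brownian bridges, which are independent of $H$. The first is bounded by $2\|X\|_m$, and $\|X\|_m$ is at most a sum of $m$ independent copies of $\|X\|_1$. Therefore
\[
\EE e^{VK\|X-\hat X\|_{m^2}}\le m\,\EE e^{2VK\|X\|_m}\le\big(2\,\EE e^{2VK\|X\|_1}\big)^m.
\]
We may take $C_\lambda=2(1-\lambda)^{-d/2}\,\EE e^{2VK\|X\|_1}$, which is finite because $\|X\|_1$ has Gaussian tails. \qed

\pf{Proof of Theorem \ref{t:main}.} \emph{Upper bound.} Let $\delta>0$, $\lambda\in(0,1)$ and $m=\lceil\delta n\rceil$. Then
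\[
p_n(x_n/n)\le\PP_{x_n}(\sigma_n>\delta^2n^2)+\PP_{x_n}(\|Z\|_{m^2}\ge n).
\]
The first term is superexponentially small by Proposition \ref{p:exit}. The second is at most $C_\lambda^me^{VK|x_n|-\lambda Vn}$ by Proposition \ref{p:max}. Hence $\limsup_n\frac1n\log p_n(x_n/n)\le-\lambda V+\delta\log C_\lambda$. Let $\delta\downarrow0$ and then $\lambda\uparrow1$.

\emph{Lower bound.} Take $\psi\in\mathcal{AC}_0$ and $T$ such that $J_T(\psi)<\infty$ and $\phi=\Gamma(\psi)$ satisfies $|\phi(T)|>1$. By scaling, the infimum of $J_T(\psi)$ over these choices is $V$. Take $\kappa\in(0,1)$ with $|\phi(T)|\ge1+\kappa$, and let $s$ be the last time before $T$ at which $|\phi(s)|=\kappa$. For some $g>0$ and all large $n$ we have $\epsilon+g\le|x_n|\le\kappa n/2$, and we consider only such $n$.

Let $\psi_n$ move linearly from $x_n$ to $n\phi(s)$ during $[0,\kappa n]$, and continue it by
\[
\psi_n(n(\kappa+u))=n\big[\phi(s)+\psi(s+u)-\psi(s)\big],\qquad u\ge0.
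\]
Put $T_n=n(\kappa+T-s)$ and $\phi_n=\Gamma(\psi_n)$. The initial segment has speed at most $2$, so
\[
J_{T_n}(\psi_n)\le n\big(c\kappa+J_T(\psi)\big),\qquad\text{where } c=\max_{|v|\le2}\tfrac12|v-\theta|_D^2.
\]
This segment lies in the orthant, so $\phi_n=\psi_n$ on $[0,\kappa n]$. Afterwards $\phi_n(n(\kappa+u))=n\phi(s+u)$, by \eqref{eq:flow}. Consequently
\begin{equation}\label{eq:margin}
|\phi_n(t)|\ge
\begin{cases}
\epsilon+g+t/2,&0\le t\le\kappa n,\\
\kappa n,&\kappa n\le t\le T_n,
\end{cases}
\qquad\text{and}\qquad|\phi_n(T_n)|\ge n+\kappa n.
\end{equation}

Define $b>0$, independently of $n$, by $2Kb=\min\{g,\kappa/(2+T)\}$, and let
\[
E_n=\big\{|x_n+\theta t+X(t)-\psi_n(t)|\le b(1+t)\text{ for all }t\in[0,T_n]\big\}.
\]
Since $1+T_n\le n(2+T)$, on $E_n$ the bound \eqref{eq:lip} gives
\[
|Z(t)-\phi_n(t)|\le Kb(1+t)\le\tfrac12\min\{g+t,\ \kappa n\},\qquad 0\le t\le T_n.
\]
By \eqref{eq:margin}, it follows that $|Z|>\epsilon$ on $[0,T_n]$ and $|Z(T_n)|>n$. Lemma \ref{l:bm} now yields
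\[
p_n(x_n/n)\ge\PP(E_n)\ge\rho(b)\exp\big\{-n\big(c\kappa+J_T(\psi)\big)\big\}.
\]
Thus $\liminf_n\frac1n\log p_n(x_n/n)\ge-c\kappa-J_T(\psi)$. Let $\kappa\downarrow0$ and optimize over $\psi$ and $T$. \qed

\pf{Proof of Corollary \ref{c:gap}.} The upper bound used only $|x_n|=o(n)$. For the lower bound, let $|x|=\epsilon+g$ with $0<g\le1$, and let $e_1$ be the first coordinate vector. Apply Lemma \ref{l:bm}(ii) with
\[
T=g^2,\qquad\psi(t)=x+2te_1/g,\qquad G=\{f:\|f\|_T\le g/(2K)\}.
\]
The cost $\frac12|2e_1-g\theta|_D^2$ is bounded, and $\PP(X\in G)=\PP(\|X\|_1\le1/(2K))>0$. By \eqref{eq:lip}, $|Z|$ therefore reaches $\epsilon+2g$ before $\epsilon$ with probability at least some $q>0$ that does not depend on $x$ or $g$.

If $g_n=|x_n|-\epsilon<1$, the strong Markov property shows that $|Z|$ reaches $\epsilon+1$ before $\epsilon$ with probability at least $q^{\lceil\log_2(1/g_n)\rceil}=e^{-o(n)}$. Hence $p_n(x_n/n)\ge e^{-o(n)}p_n(y_n/n)$ for some $y_n\in\RR^d_+$ with $|y_n|=\epsilon+1$. If $g_n\ge1$, put $y_n=x_n$. Now apply Theorem \ref{t:main} to $(y_n)$. \qed

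\subsection{Proofs for Section \ref{sec:VP}}

\pf{Proof of Theorem \ref{t:sub}.} Straight paths have finite cost, so $\mathbf r>0$. Let $(w,v)$ be an $S$-pair, with $j\notin S$ and $v_j\ge w_j$. Let $(\psi,t)$ be admissible for $\mathcal I_S^*(w,v)$, with cost $J$, and let $(\phi,\eta)$ solve the Skorokhod problem for $\psi$. Below, $c_1,c_2,c_3$ depend only on $\theta$, $\Sigma$ and $K$. By the Cauchy--Schwarz inequality, $\|\psi-w-\theta\iota\|_t\le c_1\sqrt{tJ}$. Since $\eta_j(t)=0$ and $R_{ji}\le0$ for $i\ne j$,
\[
0\le v_j-w_j\le\theta_jt+c_1\sqrt{tJ},
\]
so $t\le c_2J$. Comparing $\psi$ with the constant path $w$ in \eqref{eq:lip} gives $|v-w|\le K(|\theta|t+c_1\sqrt{tJ})\le c_3J$. Thus $\mathbf r<\infty$.

Now take any $w\in\RR^d_+$ and $\psi\in\mathcal{AC}_w$, with solution $(\phi,\eta)$. By \eqref{eq:flow} and \eqref{eq:lip}, $|\phi(t)-\phi(s)|\le K\int_s^t|\dot\psi|$. So $\phi$, $N(\phi)$ and $\eta=R^{-1}(\phi-\psi)$ are locally absolutely continuous. Fix a time $t>0$ at which all three are differentiable, and put $x=\phi(t)$, $u=\dot\phi(t)$ and $S=\{i:x_i=0\}$. Then $u_i=0$ for $i\in S$, while $\dot\eta(t)\ge0$ and $\dot\eta_j(t)=0$ for $j\notin S$. Hence, for small $\delta>0$, the pair $s\mapsto(x+su,s\dot\eta(t))$ solves the Skorokhod problem for $s\mapsto x+s\dot\psi(t)$ on $[0,\delta]$.

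If $u$ has a positive coordinate, then $(x,x+\delta u)$ is an $S$-pair, and this linear path shows that
\[
N(x+\delta u)-N(x)\le N(\delta u)\le\mathbf r\,\mathcal I_S^*(x,x+\delta u)\le\frac{\mathbf r\delta}2|\dot\psi(t)-\theta|_D^2.
\]
If $u\le0$, the left side is nonpositive by monotonicity. Dividing by $\delta$ and letting $\delta\downarrow0$, we get $\frac{d}{dt}N(\phi(t))\le\frac{\mathbf r}2|\dot\psi(t)-\theta|_D^2$ almost everywhere. Integration gives $N(v)-N(w)\le\mathbf r\,\mathcal I(w,v)$, that is, $W(w)-W(v)\le\mathcal I(w,v)$, for all $w,v\in\RR^d_+$. By its definition, $W$ is continuous and nonpositive on $B$. \qed

\end{document}
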